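# Gradient Descent with Linearly Correlated Noise: Nearly Matching Bounds for Every Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case effect of linearly correlated noise on gradient descent, with or without momentum, for every correlation matrix. For smooth convex functions, the noise term of the average error is within a squared logarithm of its largest value on isotropic quadratics. This factor is optimal under our noise assumption. The result replaces the convex theorem of Koloskova et al. (2023), which we show can underestimate the error by a factor nearly linear in the number of steps. We also bound the last iterate, at the cost of one more logarithm. For smooth non-convex functions we obtain the worst-case noise term exactly, including its constant. The proofs compare the algorithm with a continuum of quadratic problems through a differential inequality in the curvature.

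## 1 Introduction

Private training methods such as DP-FTRL [2] and its matrix factorization variants [3, 4] add noise that is correlated across iterations. A matrix $B$, chosen before training, specifies the correlation. To choose it well, one has to know how it affects the optimization error.

Koloskova, McKenna, Charles, Rush and McMahan [1] gave bounds for arbitrary $B$ on smooth non-convex and smooth convex functions. They verified tightness for two matrices, those of independent and of anti-correlated noise. They left momentum and the last iterate open.

We give upper and lower bounds for every $B$. All upper bounds allow stochastic gradients and heavy-ball momentum. Our contributions are the following.

- **Convex functions.** We bound the average error and match its noise term, for each $B$, up to a squared logarithm (Theorem 4.7, Corollary 4.9). The convex bound of [1] cannot serve this purpose, because it fails on a one-dimensional quadratic (Appendix A).
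- **Last iterate.** We extend the convex bound to the last iterate with one more logarithmic factor (Theorem 4.8).
- **Necessity of the logarithms.** The squared logarithm is attained when the noise vectors are only required to be uncorrelated, which is our assumption. At least one logarithm is needed when they are independent (Theorem 4.10).
- **Non-convex functions.** We show that $\frac L2\|x\|^2$ has exactly the largest noise term among $L$-smooth functions (Theorem 4.6). The best previous analysis [5] loses a factor of ten and has no momentum.

### 1.1 Related Work

**Non-convex functions.** Gu et al. [5, Theorem 4.2] analyze correlated noise without momentum, given a matrix upper bound on the Hessian. Their proof bounds the noise term by ten times that of the corresponding quadratic. At zero momentum, our virtual sequence (9) follows their recursion. We treat only a scalar smoothness constant.

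**Convex functions.** Denisov et al. [3] give a regret bound in terms of $\|B\|_F$, which is loose already for independent noise. Choquette-Choo et al. [6] study Toeplitz correlations. They obtain asymptotic rates for linear regression, and a convex program that bounds the error on strongly convex functions. Exact formulas for quadratics appear in [5] and, with momentum, in [7]. Belay et al. [8] use the functional of [1] to study clipping under an additional assumption of bounded iterates. We know of no earlier bound for smooth convex functions that is nearly tight for every $B$.

**Proof techniques.** Comparing an iterate with averages of earlier ones underlies Zames–Falb multipliers [9, 10] and last-iterate analyses of SGD [11, 12, 13]. We combine this idea with the sup-convolution of Lasry and Lions [14]. Our integral (8) resembles a Besov norm of order $1/2$, and such norms are used for evolution inequalities in [15]. Appendix C uses a standard smooth convex interpolation argument; see [16].

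## 2 Background

A first-order method with workload matrix $A$ and factorization $A=BC$ produces iterates
$$X=X_0-\gamma(AG+BZ). \tag{1}$$
The rows of $X$, $G$ and $Z$ are iterates, gradients and noise vectors. At a fixed privacy level, the noise scale $\sigma$ is proportional to a sensitivity $\operatorname{sens}(C)$. Gradient descent corresponds to the prefix-sum matrix $A=S$.

Let $b_1,\dots,b_T$ be the rows of $B$, let $b_0=0$, and put
$$V_\tau(B)=\frac1\tau\sum_{t=1}^T\|b_t-b_{\lfloor t/\tau\rfloor\tau}\|^2+\sum_{k=1}^{\lfloor T/\tau\rfloor}\|b_{k\tau}-b_{(k-1)\tau}\|^2 .$$
For $A=S$, exact gradients, $\gamma\le 1/(4L)$ and $\tau=1/(\gamma L)$, Theorem 4.6 of [1] bounds the average squared gradient norm by
$$O\Big(\frac{f(x_0)-f^\star}{\gamma T}+\frac{\sigma^2}{T\tau}V_\tau(B)\Big). \tag{2}$$
For convex $f$ and $\tau=\tilde\Theta(1/(\gamma L))$, Theorem 4.7 of [1] states that the average suboptimality is
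$$\tilde O\Big(\frac{\|x_0-x^\star\|^2}{\gamma T}+\frac{\sigma^2}{TL\tau}\big[V_\tau(B)+\|b_{\lfloor T/\tau\rfloor\tau}\|^2\big]\Big). \tag{3}$$

The functional $V_\tau$ measures the noise at one time scale. However, a direction of curvature $\lambda\ll L$ remembers noise for about $1/(\gamma\lambda)$ steps. This is why (3) fails, and our bounds involve all of these time scales.

## 3 Problem Formulation

Fix $T\ge1$, a deterministic starting point $x_0$, a stepsize $\gamma>0$ and a momentum parameter $\beta\in[0,1)$. Write
$$h=\gamma L,\qquad \nu=1-\beta,\qquad h_\beta=(1-\sqrt\beta)^2,\qquad \ell=1+\log\max\{1,hT/\nu\}.$$
Sequences are indexed by $0,\dots,T$, and matrices act on the time index. The matrix $B$ may have any number of columns, and we include its zero row $b_0$. Let
$$K_{ts}=\frac{1-\beta^{t-s}}{\nu}\quad(s<t),\qquad K_{ts}=0\quad(s\ge t).$$
For the heavy-ball workload, (1) becomes
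$$x=x_0\mathbf 1-\gamma\big(K(g+\xi)+w\big),\qquad g_t=\nabla f(x_t),\qquad w_t=\sum_jB_{tj}z_j . \tag{4}$$
Here $\xi_t$ is the error of a stochastic gradient. As in [1], we do not model clipping. The setting of [1] is $\beta=0$, $\xi=0$.

**Example 3.1 (PGD).** The choice $B=A$ with independent $z_j$ adds fresh noise to each gradient. It can equally be written as $B=0$ with $\xi_t=z_{t+1}$.

**Example 3.2 (Anti-PGD).** For $\beta=0$, the choice $B=I$ cancels each noise vector one step after adding it.

## 4 Deriving Matching Convergence Rates

We write $\lesssim$ for inequality up to an absolute constant.

**Assumption 4.1 (Noise).** We have $\mathbb Ez_j=0$, $\mathbb E\|z_j\|^2\le\sigma^2$, and $\mathbb E\langle z_i,z_j\rangle=0$ for $i\ne j$. Also $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E\|\xi_t\|^2\le\varsigma^2$, where $\mathcal F_t$ is generated by $w_0,\dots,w_t,\xi_0,\dots,\xi_{t-1}$.

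This is weaker than the independence assumed in [1].

**Assumption 4.2 (Smoothness).** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f^\star=\inf f$ is finite.

**Assumption 4.3 (Convexity).** The function $f$ is convex and has a minimizer $x^\star$. We write $D=\|x_0-x^\star\|$.

### 4.1 Convergence Rates for Quadratics

For $0\le a\le h$, define the resolvent
$$R_a=(I+aK)^{-1}.$$
When $0<a\le h_\beta$, row $t$ of $R_aB$ is $b_t$ minus an average of earlier rows over about $\nu/a$ steps (Lemma B.1). When $\beta=0$,
$$(R_aB)_t=\sum_{s=1}^t(1-a)^{t-s}(b_s-b_{s-1}). \tag{5}$$
The following calculation is standard; compare [5, 7].

**Proposition 4.4.** Under Assumption 4.1, let $f(x)=\frac a{2\gamma}\|x\|^2$, $x_0=0$, $\xi=0$ and $\mathbb E\|z_j\|^2=\sigma^2$. Then
$$\mathbb Ef(x_t)=\tfrac12\gamma\sigma^2a\,\|(R_aB)_t\|^2,\qquad \mathbb E\|\nabla f(x_t)\|^2=\sigma^2a^2\|(R_aB)_t\|^2. \tag{6}$$

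Indeed, (4) gives $x=-\gamma R_aw$.

Let $\|M\|_{\rm av}=\|M\|_F/\sqrt{T+1}$, and let $\|M\|_{\max}$ be the largest Euclidean norm of a row of $M$. For $\bullet\in\{{\rm av},\max\}$, the worst of these quadratics is described by
$$\mathcal Q_\bullet(B)=\max_{0\le a\le h}\sqrt a\,\|R_aB\|_\bullet . \tag{7}$$
Our upper bounds add up the same quantity over all scales:
$$\mathcal I_\bullet(B)=\int_0^h\sqrt a\,\|R_aB\|_\bullet\,\frac{da}a . \tag{8}$$

**Lemma 4.5.** If $h\le h_\beta$, then $\mathcal Q_\bullet(B)\le\mathcal I_\bullet(B)\le6\ell\,\mathcal Q_\bullet(B)$.

### 4.2 Main Results and Analytic Techniques

**Theorem 4.6 (non-convex).** Under Assumptions 4.1 and 4.2, if $\gamma L\le h_\beta$, then for every $B$,
$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\nu(f(x_0)-f^\star)}{\gamma(T+1)}+\Big(h\sigma\|R_hB\|_{\rm av}+\varsigma\sqrt{2h/\nu}\Big)^2 .$$

**Theorem 4.7 (convex).** Under Assumptions 4.1–4.3, if $\gamma L\le h_\beta/4$, then for every $B$,
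$$\frac1{T+1}\sum_{t=0}^T\mathbb E[f(x_t)-f^\star]\lesssim\frac{\nu D^2}{\gamma T}+\frac{\gamma\varsigma^2}\nu+\gamma\sigma^2\,\mathcal I_{\rm av}(B)^2 .$$

**Theorem 4.8 (convex, last iterate).** Under the hypotheses of Theorem 4.7,
$$\mathbb E[f(x_T)-f^\star]\lesssim\frac{\nu D^2}{\gamma T}+\ell\Big(\frac{\gamma\varsigma^2}\nu+\gamma\sigma^2\,\mathcal I_{\max}(B)^2\Big).$$

For $\beta=0$, the stepsize conditions are $\gamma\le1/L$ and $\gamma\le1/(4L)$. The proofs are in Appendix B.

**Technique.** In the convex case, the difficult term is the correlation $\sum_t\langle g_t,w_t\rangle$. We replace $w$ by $R_aw$ and let $a$ vary. At $a=h$, smoothness controls the correlation. At each smaller $a$, convexity bounds its derivative in $a$ in terms of the square root of the correlation itself. Integrating from $h$ to $0$ gives (8).

**Tightness.** For a given error measure, define the *noise floor* of $B$ as the supremum of the expected error over admissible functions and noise, with $\xi=0$ and $x_0$ a minimizer.

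**Corollary 4.9.** Under the respective stepsize conditions, the following hold for every $B$.

1. On smooth functions, the noise floor of the average squared gradient norm equals $h^2\sigma^2\|R_hB\|_{\rm av}^2$.
2. On smooth convex functions, the noise floor of the average suboptimality lies between $\frac12\gamma\sigma^2\mathcal Q_{\rm av}^2$ and $O(\ell^2)\gamma\sigma^2\mathcal Q_{\rm av}^2$.
3. On smooth convex functions, the noise floor of $\max_{t\le T}\mathbb E[f(x_t)-f^\star]$ lies between $\frac12\gamma\sigma^2\mathcal Q_{\max}^2$ and $O(\ell^3)\gamma\sigma^2\mathcal Q_{\max}^2$. If $B$ is lower-triangular Toeplitz, the same holds for the last iterate alone.

The lower bounds are attained with independent Gaussian $z_j$ in every dimension.

*Proof.* Combine the theorems with (6) and Lemma 4.5. For part 3, apply Theorem 4.8 at each horizon $t\le T$. If $B$ is lower-triangular Toeplitz, then so is $R_aB$, and its last row is the longest. ∎

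The logarithms in part 2 disappear whenever $\sqrt a\|R_aB\|_{\rm av}$ decays like a power of $a$ away from its peak, since then $\mathcal I_{\rm av}=O(\mathcal Q_{\rm av})$. In general they are necessary.

**Theorem 4.10.** Let $\beta=0$, $\xi=0$, $\gamma=\sigma=1$ and $L=1/4$. For every large $T$, there is an instance of Assumptions 4.1–4.3 with $D^2/T+\mathcal Q_{\rm av}(B)^2=O(1)$ and expected average suboptimality $\Omega(\log^2T)$. There is also such an instance with independent $z_j$ and expected average suboptimality $\Omega(\log T)$.

The proof is in Appendix C.

**Special cases.** For PGD, written with $B=0$ and $\varsigma=\sigma$, Theorem 4.7 gives the noise term $O(\gamma\sigma^2/\nu)$. For Anti-PGD, $\|R_aB\|_{\rm av}\le2$ gives $O(L\gamma^2\sigma^2)$. These recover the two tight rates discussed in [1], with no logarithmic factor.

## 5 Finding Minimax Factorizations

The bounds give two objectives for choosing the factorization. Let $M=\big(\int_0^hR_a^\top R_a\,da\big)^{1/2}$.

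**Corollary 5.1.** Consider any family of factorizations $A=BC$ normalized by $\operatorname{sens}(C)=1$, for any notion of sensitivity. Under the respective stepsize conditions:

1. A minimizer of $\|R_hB\|_F$ has the smallest non-convex noise floor in the family.
2. A minimizer of $\|MB\|_F$ has an average convex noise floor within a factor $O(\ell^2)$ of the smallest in the family.

Both objectives are weighted Frobenius norms. They can therefore be passed to the solvers of [3, 4] by changing the workload, as in [1, Section 5]. Without momentum, the first objective is the isotropic case of a criterion in [5]. The proof is in Appendix B.1.

## 6 Conclusion

For every correlation matrix, quadratics give the non-convex noise floor exactly and the convex one up to logarithms. Some logarithmic gaps remain. With independent noise vectors, the largest possible ratio between the average convex noise floor and that of isotropic quadratics lies between $\log T$ and $\log^2T$. We also do not know whether $\ell^3$ is optimal in Corollary 4.9. Clipping, shuffling and stepsize schedules are not covered.

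## References

[1] A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. NeurIPS 2023; arXiv:2302.01463.

[2] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML 2021.

[3] S. Denisov, B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS 2022.

[4] C. Choquette-Choo, B. McMahan, K. Rush, A. Thakurta. Multi-epoch matrix factorization mechanisms for private machine learning. arXiv:2211.06530.

[5] X. Gu, Y. Xiao, G. He, J. Bai, D. Kifer, K. Maeng. Correlating cross-iteration noise for DP-SGD using model curvature. arXiv:2510.05416.

[6] C. Choquette-Choo, K. Dvijotham, K. Pillutla, A. Ganesh, T. Steinke, A. Thakurta. Correlated noise provably beats independent noise for differentially private learning. arXiv:2310.06771.

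[7] S. Gupta, R. Viswanadha. MOMENT-DP: Momentum-aware evaluation of correlated noise for differentially private training. arXiv:2611.11457.

[8] M. Belay, B. Arfeto, H.-Y. Lin, E. Rosnes. Differentially private learning with correlated-noise mechanisms and dynamic clipping. arXiv:2612.24363.

[9] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.

[10] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[11] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML 2013.

[12] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. 2023.

[13] Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531.

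[14] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.

[15] G. Savaré. Weak solutions and maximal regularity for abstract evolution inequalities. Adv. Math. Sci. Appl., 1996.

[16] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.

## A Additional Examples

Here $\beta=0$, $\xi=0$, and $\mathbf e_j$ denotes a coordinate vector.

### A.1 Why One Time Scale is not Enough

**Proposition A.1.** The bound (3) is false in general.

*Proof.* Take $\gamma=\sigma=1$, $L=1/8$, a large even $T$, and independent standard Gaussian scalars $z_j$. Let
$$b_t=\min\{t,T-t\}\,\mathbf e_1+\mathbf e_t\qquad(1\le t\le T).$$
This matrix is lower triangular and invertible, so it belongs to a factorization of $S$.

For any $1\le\tau\le T$, rows at most $\tau$ apart differ by at most $3\tau$ in norm, and $\|b_{\lfloor T/\tau\rfloor\tau}\|\le2\tau$. The bracket in (3) is thus at most $22T\tau$. For $x_0=x^\star$, (3) is $\tilde O(1)$.

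Now take $f(x)=x^2/(2T)$ and $x_0=0$. By (5), the first entry of $(R_{1/T}B)_t$ is at least $t/2-1$ for $t\le T/2$. By (6), the expected average suboptimality is $\Omega(T)$. ∎

In this example $\|R_aB\|_{\rm av}\lesssim\min\{T,1/a\}$, so Theorem 4.7 gives the correct order $O(T)$.

The proof in [1, Appendix C.3] repeatedly merges adjacent blocks and charges every round a cost proportional to $\tau$. After $j$ rounds, however, the blocks have length $2^j\tau$.

### A.2 Slack in the Non-convex Bound

Let $\tau=1/h\le T$ be an integer. Set $b_t=\mathbf e_t$ at positive multiples of $\tau$, and $b_t=0$ otherwise. An arbitrarily small perturbation makes this matrix invertible. The noise term in (2) is $\Omega(\sigma^2/\tau^2)$. Since $\|R_hB\|_F\le2\|B\|_F$, the exact noise floor is $O(\sigma^2/\tau^3)$.

## B Proofs of Main Results

Replace $f$, $Z$ and $\xi$ by $\gamma(f-f^\star)$, $\gamma Z$ and $\gamma\xi$. We may then assume $\gamma=1$, $L=h$ and $f^\star=0$. All iterates and gradients have finite second moments, because $\nabla f$ is Lipschitz.

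### B.1 Useful Identities and Inequalities

Put $P_a=I-R_a=aKR_a$ and $\kappa^a_t=(R_a\mathbf 1)_t$. The matrices $K,R_a,P_a$ commute. They are polynomials in $a$, since $K$ is nilpotent, and
$$R_c-R_a=(a-c)KR_cR_a .$$

**Lemma B.1.** Let $0\le a\le h_\beta$. Then $(KR_a)_{ts}=\eta^a_{t-s}$ for $s\le t$, where $\eta_0^a=0$ and $\eta^a_{k+1}\ge\sqrt\beta\,\eta^a_k\ge0$. If $a>0$, then $(a\eta^a_k)_{k\ge1}$ is a probability distribution with tails $\kappa^a_t=\sum_{k>t}a\eta^a_k$, and
$$\sum_{t\ge0}\kappa^a_t=\frac\nu a,\qquad \beta^t\le\kappa^a_t\le2e^{-at/(2\nu)},\qquad \eta^a_k\le\frac2\nu\kappa^a_{k-1}.$$

*Proof.* The matrix $K$ is Toeplitz with generating function $z/((1-z)(1-\beta z))$. Hence $KR_a$ has generating function
$$\frac z{(1-r_1z)(1-r_2z)},\qquad r_1+r_2=1+\beta-a,\qquad r_1r_2=\beta .$$
We have $r_1+r_2\ge2\sqrt\beta$ and $(1-r_1)(1-r_2)=a$. So the roots are real and can be ordered as $\beta\le r_2\le\sqrt\beta\le r_1\le1$. The formula $\eta^a_k=\sum_{i+j=k-1}r_1^ir_2^j$ gives the first claim.

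For $a>0$, the numbers $a\eta^a_k$ form the law of $J=1+G_1+G_2$, where the $G_i$ are independent with $\Pr(G_i\ge k)=r_i^k$. Its mean is $(1-r_1r_2)/a=\nu/a$. Since $\nu/2\le1-r_2\le\nu$, we have $a/\nu\le1-r_1\le2a/\nu$. The remaining claims follow from
$$r_2^t\le\Pr(J>t)\le2r_1^{t/2},\qquad \Pr(J=k)\le(1-r_1)\Pr(J\ge k).$$
The last inequality follows by conditioning on $G_2$. ∎

In particular, $(P_au)_t$ is a convex combination of $0,u_0,\dots,u_{t-1}$. So $P_a$ has operator norm at most $1$, and $R_a$ at most $2$, for both matrix norms of Section 4.1.

**Proof of Lemma 4.5.** For $c\le a$, the identity $R_a=(I-(a-c)KR_a)R_c$ gives $\|R_aB\|_\bullet\le2\|R_cB\|_\bullet$. Integrating against $c^{-1/2}dc$ over $[0,a]$ yields $\mathcal Q_\bullet\le\mathcal I_\bullet$.

Let $a_0=\min\{h,\nu/T\}$. The operator norm of $K$ is at most $T/\nu$. For $a\le a_0$, the identity $R_a=(I+(a_0-a)KR_a)R_{a_0}$ therefore gives $\|R_aB\|_\bullet\le3\|R_{a_0}B\|_\bullet$. Splitting (8) at $a_0$ yields $\mathcal I_\bullet\le(6+\log(h/a_0))\mathcal Q_\bullet$. ∎

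**Proof of Corollary 5.1.** Part 1 follows from Corollary 4.9. For part 2, note that $\|MB\|_{\rm av}^2=\int_0^h\|R_aB\|_{\rm av}^2\,da$. On $[0,a_0]$, the integrand is within constant factors of its value at $a_0$. Splitting there gives $\|MB\|_{\rm av}^2\lesssim\ell\,\mathcal Q_{\rm av}^2$. With Cauchy–Schwarz on $[a_0,h]$, it also gives $\mathcal I_{\rm av}^2\lesssim\ell\|MB\|_{\rm av}^2$. By (6) and Theorem 4.7, every noise floor is within a factor $O(\ell)$ of $\gamma\sigma^2\|MB\|_{\rm av}^2$. ∎

**The upper envelope.** Define
$$\Psi(y)=\sup_x\Big\{f(x)-\frac h2\|x-y\|^2\Big\}\in[0,\infty],\qquad \psi(y)=\Psi(y)+\frac h4\|y\|^2,\qquad p_t=x_t-\frac{g_t}h .$$

**Lemma B.2.** We have $\Psi(p_t)=f(x_t)-\|g_t\|^2/(2h)$. The function $\psi$ is convex, and $g_t+\frac h2p_t\in\partial\psi(p_t)$. If $f$ is convex, then $\Psi$ is convex, $g_t\in\partial\Psi(p_t)$, and $\Psi(x^\star)=0$.

*Proof.* The function $f-\frac h2\|\cdot-p_t\|^2$ is concave and stationary at $x_t$. This gives the first claim, and the same argument gives $\Psi(x^\star)=0$.

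The function $\bar f=f+\frac h2\|\cdot\|^2$ is convex. Substituting $x=u+y/2$ gives
$$\psi(y)=\sup_u\{\bar f(u+y/2)-h\|u\|^2\}.$$
At $y=p_t$, the supremum is attained when $u+y/2=x_t$. The $y$-gradient of that term is $\frac12(g_t+hx_t)=g_t+\frac h2p_t$.

For convex $f$, argue in the same way with $\Psi(y)=\sup_u\{f(y+u)-\frac h2\|u\|^2\}$. ∎

**The virtual sequence.** Let $w^a=R_aw$. Define
$$\hat x=R_h(x_0\mathbf 1-K\xi-w),\qquad\text{so that}\qquad \hat x_t=\kappa_t^hx_0-\tfrac1h(P_h\xi)_t-w_t^h .$$
These are the iterates on $\frac h2\|\cdot\|^2$ under the same realized noise. By (4), $x+Kg=(I+hK)\hat x$. Substituting $g=h(x-p)$ gives
$$y:=x-\hat x=P_hp,\qquad R_hp=\hat x-g/h . \tag{9}$$
Assumption 4.1 and the bound $h\eta^h_k\le2h/\nu$ give
$$\mathbb E\|w^a_t\|^2\le\sigma^2\|(R_aB)_t\|^2,\qquad \mathbb E\|(P_h\xi)_t\|^2\le2h\varsigma^2/\nu . \tag{10}$$

### B.2 Proof for Non-convex Functions

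Choose the origin so that $p_0=0$, that is, $hx_0=g_0$. Put $\bar\psi=\psi-\psi(0)$ and $v=p-y=R_hp$. Then
$$y=hKv,\qquad \Sigma:=\sum_{t=0}^Tv_t=\sum_{t=0}^T\kappa^h_{T-t}p_t .$$
We bound $\sum_t[\psi(p_t)-\psi(y_t)]$ from both sides.

**Lower bound.** Apply Jensen's inequality first to $y=P_hp$, and then to the weights $h\kappa^h_{T-t}/\nu$. In both cases the weights sum to at most one, and we place the remaining mass at $0$. This gives
$$\sum_t[\psi(p_t)-\psi(y_t)]\ge\sum_t\kappa^h_{T-t}\bar\psi(p_t)\ge\frac\nu h\,\bar\psi\Big(\frac h\nu\Sigma\Big)\ge\frac{h^2}{4\nu}\|\Sigma\|^2-\frac\nu h\psi(0).$$
The last step uses $\Psi\ge0$.

**Upper bound.** By Lemma B.2 and (9),
$$\psi(p_t)-\psi(y_t)\le\Big\langle g_t+\frac h2p_t,v_t\Big\rangle=\frac{h^2\|\hat x_t\|^2-\|g_t\|^2}{2h}+\frac h2\langle y_t,v_t\rangle .$$
The matrix $(\beta^{|t-s|})_{s,t}$ is positive semidefinite, so
$$\frac h2\sum_t\langle y_t,v_t\rangle=\frac{h^2}{4\nu}\sum_{s,t}(1-\beta^{|t-s|})\langle v_s,v_t\rangle\le\frac{h^2}{4\nu}\|\Sigma\|^2 .$$

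**Combining the bounds.** The terms in $\Sigma$ cancel. Using the value of $\psi(0)=\Psi(p_0)$, we get, for every realization of the noise,
$$\sum_t\|g_t\|^2\le\sum_t\|h\hat x_t\|^2+2\nu f(x_0)-\frac\nu h\|g_0\|^2 .$$
The mean of $h\hat x_t$ is $\kappa^h_tg_0$, and $\sum_t(\kappa^h_t)^2\le\nu/h$. So the last term absorbs the contribution of the means. By (10) and Minkowski's inequality, the variances sum to at most
$$(T+1)\Big(h\sigma\|R_hB\|_{\rm av}+\varsigma\sqrt{2h/\nu}\Big)^2 .$$
This proves Theorem 4.6. ∎

### B.3 Proof for Convex Functions

From now on $h\le h_\beta/4$, and the origin is $x^\star$. Define
$$\phi_t=\mathbb E\Psi(p_t)\ge0,\qquad F(a)=(P_a\phi)_T,\qquad m_t=h(\kappa^h_t)^2D^2+\frac{\varsigma^2}\nu+h\,\mathbb E\|w_t^h\|^2 .$$
The function $F$ is a polynomial, with $F(0)=0$ and $F\ge0$ on $[0,h]$. By (10), $h\,\mathbb E\|\hat x_t\|^2\le6m_t$. The definition of $\Psi$ gives $f(x_t)\le\Psi(y_t)+\frac h2\|\hat x_t\|^2$. By (9) and Jensen's inequality,
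$$\mathbb Ef(x_t)\le(P_h\phi)_t+3m_t . \tag{11}$$

For $c\in[0,h)$, define weights and a semi-inner product by
$$\pi^c_t=\eta^c_{T-t}=(KR_c)_{Tt},\qquad \langle u,v\rangle_c=\sum_{t<T}\pi^c_t\,\mathbb E\langle u_t,v_t\rangle .$$
Call $c$ *good* if $F(a)\ge F(c)$ for all $a\in[c,h]$. The value $c=0$ is always good. Both convex theorems follow from the next lemma.

**Lemma B.3.** If $c$ is good, then
$$F'(c)\lesssim\kappa^c_TD^2+\sum_{t<T}\pi^c_tm_t+\Big(\int_c^h\|w^a\|_c\,\frac{da}{\sqrt a}\Big)^2 .$$

*Proof.* Write $\pi=\pi^c$, let $a\in(c,h]$, and set
$$W=\kappa_T^cD^2+\frac{\|g\|_c^2}h+\frac{\|\xi\|_c^2}\nu .$$

**Step 1: convexity.** Lemma B.2 and Jensen's inequality give
$$\mathbb E\langle g_t,(R_ap)_t\rangle\ge\mathbb E[\Psi(p_t)-\Psi((P_ap)_t)]\ge(R_a\phi)_t .$$
Sum with the weights $\pi_t$ and use the resolvent identity:
$$\langle g,R_ap\rangle_c\ge(KR_cR_a\phi)_T=\frac{F(a)-F(c)}{a-c}=:\delta(a)\ge0 . \tag{12}$$
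At $a=h$, (9) turns this into $\|g\|_c^2\le h\langle g,\hat x\rangle_c$. Hence $\|g\|_c\le h\|\hat x\|_c$, and
$$W+h\|w^h\|_c^2\lesssim\kappa_T^cD^2+\sum_{t<T}\pi_tm_t . \tag{13}$$

**Step 2: summation by parts.** For a sequence $u$ and $0\le t<T$, put
$$\dot u_t=u_{t+1}-u_t,\qquad \dot u_{-1}=0,\qquad (\Lambda u)_t=\dot u_t-\beta\dot u_{t-1}.$$
Then $\dot u_t=\sum_{s\le t}\beta^{t-s}(\Lambda u)_s$ and $u=u_0\mathbf 1+K\Lambda u$. Also $(\Lambda Ku)_t=u_t$ for $t<T$. Applying $R_c$ to $(I+cK)u=u_0\mathbf 1+K(\Lambda u+cu)$ gives
$$u_T=\kappa^c_Tu_0+\sum_{t<T}\pi_t(\Lambda u+cu)_t .$$
Apply this to the scalar sequence $\mathbb E\langle u_t,v_t\rangle$ and expand the differences of products. We obtain
$$\mathbb E\langle u_T,v_T\rangle=\kappa^c_T\mathbb E\langle u_0,v_0\rangle+\langle\Lambda u,v\rangle_c+\langle u,\Lambda v\rangle_c+c\langle u,v\rangle_c+\mathcal E(u,v), \tag{14}$$
where
$$\mathcal E(u,v)=\sum_{t<T}\pi_t\,\mathbb E\big[\langle\dot u_t,\dot v_t\rangle+\beta\langle\dot u_{t-1},\dot v_{t-1}\rangle\big].$$

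Lemma B.1 gives $\beta^{(t-s)/2}\pi_t\le\pi_s$ for $s\le t$. In particular, $\mathcal E(u,u)\le(1+\sqrt\beta)\|\dot u\|_c^2$. Cauchy–Schwarz gives $\|\dot u_t\|^2\le\nu^{-1}\sum_{s\le t}\beta^{t-s}\|(\Lambda u)_s\|^2$. For $u=K\xi$, orthogonality gives $\mathbb E\|\dot u_t\|^2=\sum_{s\le t}\beta^{2(t-s)}\mathbb E\|\xi_s\|^2$. Summing the geometric series,
$$\mathcal E(u,u)\le\frac{1+\sqrt\beta}{\nu(1-\sqrt\beta)}\|\Lambda u\|_c^2\le\frac{\|\Lambda u\|_c^2}{4h},\qquad \mathcal E(K\xi,K\xi)\le\frac2\nu\|\xi\|_c^2 . \tag{15}$$

**Step 3: two energy estimates.** Define
$$N_a(u)^2=\mathbb E\|u_T\|^2+a\|u\|_c^2+\mathcal E(u,u).$$

First let $v$ be any sequence and $k=KR_av$. Then $k_0=0$ and $\Lambda k=v-ak$. By (14), (15) and $c\le a\le h$,
$$\mathbb E\|k_T\|^2+a\|k\|_c^2\le2\langle v,k\rangle_c+\mathcal E(k,k),\qquad \mathcal E(k,k)\le\frac{\|v\|_c^2}{2a}+\frac a2\|k\|_c^2 .$$
Using $2\langle v,k\rangle_c\le\frac4a\|v\|_c^2+\frac a4\|k\|_c^2$, we conclude that
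$$N_a(KR_av)\lesssim\frac{\|v\|_c}{\sqrt a},\qquad \|R_av\|_c=\|v-ak\|_c\lesssim\|v\|_c . \tag{16}$$

Next let $q=R_a(x_0\mathbf 1-K(g+\xi))$. Then $q_0=x_0$ and $\Lambda q=-(g+\xi)-aq$. Since $q_t$ is $\mathcal F_t$-measurable, $\langle\xi,q\rangle_c=0$. So (14) gives
$$\mathbb E\|q_T\|^2+a\|q\|_c^2+2\langle g,q\rangle_c\le\kappa_T^cD^2+\mathcal E(q,q).$$
Write $q=x_0\mathbf 1-aKq-Kg-K\xi$. Bound the three nonconstant terms by (15), with coefficients $2,4,4$:
$$\mathcal E(q,q)\le\frac a2\|q\|_c^2+\frac{\|g\|_c^2}h+\frac8\nu\|\xi\|_c^2 .$$
The last two displays imply
$$\tfrac16N_a(q)^2+\langle g,q\rangle_c\le6W . \tag{17}$$

By (4), $R_ap=q-w^a-R_ag/h$. By (16), $|\langle g,R_ag\rangle_c|/h\lesssim W$. Combining (12) and (17) therefore gives an absolute constant $C_0$ such that
$$\tfrac16N_a(q)^2+\delta(a)\le Y(a):=C_0W-\langle g,w^a\rangle_c . \tag{18}$$
In particular, $Y(a)\ge0$ and $N_a(q)^2\le6Y(a)$.

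**Step 4: the differential inequality.** Let $k=KR_aw^a=-\partial_aw^a$. Since $k_t$ is $\mathcal F_t$-measurable,
$$Y'(a)=\langle g,k\rangle_c=\langle g+\xi,k\rangle_c=-\langle\Lambda q,k\rangle_c-a\langle q,k\rangle_c .$$
Applying (14) to $q$ and $k$ gives
$$Y'(a)=\langle q,w^a\rangle_c-(2a-c)\langle q,k\rangle_c-\mathbb E\langle q_T,k_T\rangle+\mathcal E(q,k).$$
By Cauchy–Schwarz, (16) and (18),
$$|Y'(a)|\le N_a(q)\Big(\frac{\|w^a\|_c}{\sqrt a}+2N_a(k)\Big)\lesssim\sqrt{Y(a)}\,\frac{\|w^a\|_c}{\sqrt a}.$$
Integrate the derivative of $\sqrt{Y+\varepsilon}$ and let $\varepsilon\downarrow0$. This gives
$$Y(c)\lesssim Y(h)+\Big(\int_c^h\|w^a\|_c\,\frac{da}{\sqrt a}\Big)^2 .$$
Letting $a\downarrow c$ in (18) gives $F'(c)\le Y(c)$. Finally, $Y(h)\lesssim W+h\|w^h\|_c^2$, and (13) completes the proof. ∎

**Proof of Theorem 4.7.** Since $\kappa^h_t\ge\beta^t$,
$$\sum_{t=0}^T(P_h\phi)_t=\sum_{s<T}(1-\kappa^h_{T-s})\phi_s\le\nu(K\phi)_T=\nu F'(0).$$
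Apply Lemma B.3 with $c=0$, for which $\nu\pi^0_t\le1$. With (10) and (11), this gives
$$\sum_{t=0}^T\mathbb Ef(x_t)\lesssim\nu D^2+\sum_{t=0}^Tm_t+(T+1)\sigma^2\mathcal I_{\rm av}^2 .$$
Lemmas B.1 and 4.5 give $\sum_tm_t\le\nu D^2+(T+1)(\varsigma^2/\nu+\sigma^2\mathcal I_{\rm av}^2)$. Divide by $T+1$ and undo the rescaling. ∎

### B.4 Proof for the Last Iterate

By (11), $\mathbb Ef(x_T)\le F(h)+3m_T$. Let $\mathcal G$ be the set of good values. It is closed in $[0,h)$, and $F'\ge0$ on it.

For each $s\in[0,F(h))$, the largest $c\in[0,h]$ with $F(c)\le s$ is good and satisfies $F(c)=s$. Thus $F(\mathcal G)$ contains $[0,F(h))$. The measure of $F(\mathcal G)$ is at most $\int_{\mathcal G}|F'|$, so
$$F(h)\le\int_{\mathcal G}F'(c)\,dc .$$

Put $U=\varsigma^2/\nu+\sigma^2\mathcal I_{\max}^2$. By (10) and Lemma 4.5,
$$m_t\le h(\kappa^h_t)^2D^2+U,\qquad \|w^a\|_c^2\le\sigma^2\|R_aB\|_{\max}^2\sum_{t<T}\pi^c_t .$$
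With $\bar\pi_t=\int_0^h\pi^c_t\,dc$, Lemma B.3 therefore gives
$$F(h)\lesssim D^2\int_0^h\kappa^c_T\,dc+hD^2\sum_{t<T}\bar\pi_t(\kappa^h_t)^2+U\sum_{t<T}\bar\pi_t .$$

Lemma B.1, the monotonicity of $\kappa^h_t$ in $t$, and $h\le\nu$ imply
$$\int_0^h\kappa_T^c\,dc\le\frac{4\nu}T,\qquad \bar\pi_t\lesssim\min\Big\{\frac h\nu,\frac1{T-t}\Big\},\qquad \kappa^h_t\le\min\Big\{1,\frac\nu{h(t+1)}\Big\}.$$
Hence $\sum_t\bar\pi_t\lesssim\ell$. Considering $t\le T/2$ and $t>T/2$ separately shows $\bar\pi_t\kappa^h_t\lesssim1/T$. Since $h\sum_t\kappa^h_t\le\nu$, the middle term is $O(\nu D^2/T)$. Also $m_T\le\nu D^2/T+U$. Altogether $\mathbb Ef(x_T)\lesssim\nu D^2/T+\ell U$, which is Theorem 4.8. ∎

## C Lower Bounds on the Logarithmic Factors

This appendix proves Theorem 4.10. Here $\gamma=1$ and $h=1/4$.

### C.1 Uncorrelated Noise Vectors

We prescribe a trajectory, fit a convex function to it, and then identify the noise.

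**A logarithmic profile.** Let $N=\lfloor\sqrt T\rfloor$. For $i\in\mathbb Z$, define
$$\lambda(i)=\log^2(1+\min\{|i|,N\}),\qquad \chi(i)=\lambda(N)-\lambda(i),\qquad \theta(i)=\chi(i)-\chi(i+1).$$
Then $\theta(-i-1)=-\theta(i)$, and
$$|\chi(i)-\chi(j)|\le2\log(1+\max\{|i|,|j|\})\,\Big|\log\frac{1+|i|}{1+|j|}\Big| . \tag{19}$$
In particular, $|\theta(i)|\le2\log(2+i)/(1+i)$ for $i\ge0$, so $\|\theta\|_2=O(1)$.

We claim that, for an absolute constant $C_1$,
$$H(r):=\sum_{i\in\mathbb Z}\theta(i)\chi(i+r)\qquad\text{satisfies}\qquad |H(r)|\le C_1(1+\lambda(r)). \tag{20}$$
By antisymmetry, $H(r)=\sum_{i\ge0}\theta(i)[\chi(r+i)-\chi(r-i-1)]$. Put $\rho=|r|+2$ and apply (19) in three ranges.

- For $i\le|r|/2$, the bracket is $O((1+i)\log\rho/\rho)$. Each term is then $O(\log^2\rho/\rho)$.
- For $|r|/2<i\le2\rho$, each term is at most a constant times
$$\frac{\log^2\rho}\rho\Big(\log\frac{3\rho}{1+|r+i|}+\log\frac{3\rho}{1+|r-i-1|}\Big).$$
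 The expression in parentheses sums to $O(\rho)$.
- For $i>2\rho$, each term is $O(\rho\log^2i/i^2)$.

Each range contributes $O(\log^2\rho)$. Since $H(r)=0$ for $|r|>2N$, (20) follows.

**The trajectory.** Fix an absolute constant $\alpha\ge\max\{C_1,2\|\theta\|_2+1\}$, and let $\mu=2C_1+32\alpha^2$. Use coordinates $-N\le j\le T+N$. For $0\le t\le T$, set
$$x_t=\sum_j\chi(t-j)\mathbf e_j+\mu\mathbf e_t,\qquad g_t=\sum_j\theta(t-j)\mathbf e_j+\alpha\mathbf e_t,\qquad p_t=x_t-4g_t .$$
Then $\|g_t\|\le2\alpha$, and
$$\langle g_t,x_{t+r}\rangle=H(r)+\alpha\chi(r)+\mu\theta(-r)+\alpha\mu\mathbf 1_{r=0}.$$
For $r\ne0$, (20) gives
$$\langle g_t,x_t-x_{t+r}\rangle\ge(\alpha-C_1)\lambda(r)-2C_1+\mu(\alpha-2\|\theta\|_2)\ge32\alpha^2\ge4\langle g_t,g_t-g_{t+r}\rangle .$$
Thus $\langle g_t,p_s\rangle\le\Phi$ for all $s,t$, where $\Phi=\langle g_t,p_t\rangle=\alpha\lambda(N)+O(1)$ does not depend on $t$. For large $T$, $\Phi>0$.

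**The function.** Define
$$\varphi(y)=\max\{0,\max_s\langle g_s,y\rangle\},\qquad f(x)=\min_y\Big\{\varphi(y)+\frac18\|x-y\|^2\Big\}.$$
The Moreau envelope $f$ is convex and $\frac14$-smooth, with minimum $0$ at the origin. We have $\varphi(p_t)=\Phi$ and $g_t\in\partial\varphi(p_t)$. So the minimum defining $f(x_t)$ is attained at $p_t$. It follows that $\nabla f(x_t)=g_t$ and $f(x_t)\ge\Phi$. Also $D^2=\|x_0\|^2=O(N\log^4N)=O(T)$.

**The noise.** The trajectory solves (4) with the deterministic path
$$w_0=0,\qquad w_{t+1}-w_t=-\mu\mathbf e_{t+1}-(\alpha-\mu)\mathbf e_t .$$
The vectors $w_1,\dots,w_T$ are linearly independent. Gram–Schmidt gives $w_t=\sum_{j\le t}B_{tj}u_j$, with orthonormal $u_j$ and an invertible lower-triangular $B$. Let $z_j=\varepsilon u_j$ for a single uniform random sign $\varepsilon$. Assumption 4.1 holds with $\sigma=1$.

By (5), $\|(R_aB)_t\|=\|(R_aw)_t\|\le(2\mu+\alpha)/\sqrt a$. Hence $\mathcal Q_{\rm av}(B)=O(1)$. When $\varepsilon=1$, the algorithm follows the prescribed trajectory. Its expected average suboptimality is therefore at least $\Phi/2=\Omega(\log^2T)$.

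### C.2 Independent Noise Vectors

For $2\le j\le\frac12\log_2T$, let $\omega_j=2^{-j}$, and let $z_j=\varepsilon_j\mathbf e_j$ with independent uniform signs. Take
$$B_{tj}=\omega_j^{-1/2}\sin(\omega_jt),\qquad f(x)=\frac12\sum_j\omega_j\langle x,\mathbf e_j\rangle^2,\qquad x_0=0 .$$
Summing the geometric series in (5) gives
$$(R_aB)_{tj}=\omega_j^{-1/2}\operatorname{Im}\frac{(e^{\mathrm i\omega_j}-1)\big(e^{\mathrm i\omega_jt}-(1-a)^t\big)}{e^{\mathrm i\omega_j}-1+a}.$$
The denominator has modulus of order $a+\omega_j$. Therefore
$$\mathcal Q_{\rm av}(B)^2\lesssim\max_a\sum_j\frac{a\omega_j}{(a+\omega_j)^2}=O(1).$$

Coordinate $j$ of $x_t$ equals $-\varepsilon_j(R_{\omega_j}B)_{tj}$. This is a sinusoid of amplitude $\Theta(\omega_j^{-1/2})$ plus a transient whose squares sum to $O(\omega_j^{-2})$. Since $T\omega_j\ge\sqrt T$, each coordinate contributes $\Omega(1)$ to the average of $f(x_t)$. There are $\Omega(\log T)$ coordinates, which completes the proof of Theorem 4.10. ∎
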